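\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\Jn}{J_{\mathrm{noise}}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{On the noise index of symmetric randomized consensus: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider consensus with i.i.d.\ symmetric stochastic update matrices that
have a positive diagonal and a connected expected graph, perturbed by white
noise that has the same variance at all nodes and is independent of the
matrices. For this system, Vizuete, Frasca, and Panteley obtained a closed form
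for the steady-state mean square error, together with spectral upper and lower
bounds. We give a short, self-contained proof of all three results from the
linear equation satisfied by the steady-state covariance. Their upper bound
relied on a majorization inequality for products of random matrices; here it
follows from the nonnegativity of two squares. The argument also determines,
for nonzero noise, exactly when each bound is attained.
\end{abstract}

\section{Introduction}

Averaging with random interactions is a standard model of distributed
computation, and its convergence without noise is well understood
\cite{boyd,fagnani,tahbaz}. Additive noise leaves a persistent disagreement
among the agents. For a fixed symmetric update matrix, its mean square is an
explicit function of the eigenvalues \cite{xiao}, and a formula in terms of
hitting times covers reversible matrices \cite{jadbabaie}. For random updates,
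second moments have been analyzed under link failures \cite{patterson} and
under Markovian switching \cite{cen}. Vizuete, Frasca, and Panteley \cite{vfp}
treated i.i.d.\ symmetric updates $P(t)$ with a positive diagonal and a
connected expected graph, under independent white noise. They expressed the
error through a matrix of size $N^2$, where $N$ is the number of agents, and
bounded it using the spectra of $\E[P]$ and $\E[P^2]$
\cite[Theorems 1 and 2]{vfp}.

The proof in \cite{vfp}, which is the only one we know of, expands the state in
products $Q(s)=P(s-1)\cdots P(0)$. It treats the resulting series three times,
once for the formula and once for each bound. The transient is removed by an
almost sure convergence theorem from \cite{tahbaz}. The hard step, needed for
the upper bound, is the inequality
\begin{equation}\label{eq:dfz}
\tr \E[Q^T(s)Q(s)]\le \tr\big(\E[P^2]^s\big),
\end{equation}
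which is imported from the majorization theory of Del Favero and Zampieri
\cite{delfavero}.

Here we prove both theorems, at full strength, without forming any product
$Q(s)$ and without using \eqref{eq:dfz} or any consensus theorem. Everything is
read from one equation, $X=\Omega+\E[PXP]$, where $X$ is the normalized
steady-state covariance and $\Omega$ is the centering matrix. Vectorizing the
equation gives the closed form. Testing it on the eigenvectors of $\E[P]$ gives
the lower bound. Testing it on $X$ itself and completing a square gives the
upper bound. This last step is the main simplification: a single commutator
estimate at steady state replaces the whole family of inequalities
\eqref{eq:dfz}.

The individual tools are standard. Covariance recursions appear in
\cite{jadbabaie,patterson,cen}, and the second eigenvalue of $\E[P^2]$ is used
as a contraction rate in \cite{boyd}. Our lower bound applies to a single step
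the Jensen argument that \cite{vfp} applies to whole products. The commutator
estimate $\tr(XPXP)\le\tr(XP^2X)$ is classical, and is familiar from proofs of
the matrix Khintchine inequality \cite[Section 7]{tropp}. The square that we
complete is the one behind the usual variational formula for the inverse of a
positive definite matrix. What we believe to be new is their combination into a
proof of the upper bound, along with the cases of equality.

Section II contains the model and the complete proof of both theorems. Section
III gives the cases of equality and two examples, and Section IV closes the
paper.

\section{Noise index and steady-state covariance}

The states $x(t)\in\mathbb{R}^N$ of $N\ge2$ agents start from an arbitrary
fixed vector $x(0)$ and evolve as
\begin{equation}\label{eq:dyn}
x(t+1)=P(t)x(t)+n(t).
\end{equation}
Let $\one$ be the all-ones vector, $H=N^{-1}\one\one^T$, and $\Omega=I_N-H$.
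The disagreement is $\delta(t)=\Omega x(t)$, and the noise index is
\[
\Jn=\frac1N\lim_{t\to\infty}\E\big[\|\delta(t)\|^2\big].
\]
We write $P$ for a generic copy of $P(t)$ and set
\[
\bar P=\E[P],\qquad M=\E[P^2].
\]

\begin{assumption}\label{as}
The matrices $P(t)$ are i.i.d., symmetric, and stochastic. Almost surely
$P_{ii}>0$ for all $i$, and the graph whose edges are the pairs with
$\bar P_{ij}>0$ is connected. The noise entries $n_i(t)$ have zero mean and
variance $\sigma^2$, and are uncorrelated for distinct pairs $(i,t)$. The noise
sequence is independent of the matrix sequence.
\end{assumption}

These are the hypotheses of \cite{vfp}, where the final independence is used
tacitly; Remark~\ref{rem:indep} shows that it cannot be omitted.

Since $P$ is symmetric and stochastic, $\|P\|_2\le1$ and $PH=HP=H$. Hence $P$
commutes with $\Omega$ and preserves $\one^\perp$. We denote by
$\lambda_2,\dots,\lambda_N$ the eigenvalues of $\bar P$ on $\one^\perp$, and by
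$\mu_2\ge\dots\ge\mu_N\ge0$ those of $M$ on $\one^\perp$. We have
\[
\mu_2<1.
\]
Indeed, $(P^2)_{ij}\ge P_{ii}P_{ij}$ shows that $M_{ij}>0$ whenever
$\bar P_{ij}>0$. By connectivity, the quadratic form
$v^T(I_N-M)v=\frac12\sum_{i,j}M_{ij}(v_i-v_j)^2$ is then positive for every
nonconstant $v$.

Consider the linear map on $N\times N$ matrices
\[
\Kop(Y)=\E[PY\Omega P].
\]

\begin{lemma}[Steady state]\label{lem}
Under Assumption~\ref{as}, $\Kop$ is a strict contraction in the Frobenius
norm. The unique solution $X$ of $X=\Omega+\Kop(X)$ is symmetric and positive
semidefinite, and satisfies $X\one=0$. Moreover,
\begin{equation}\label{eq:lyap}
X=\Omega+\E[PXP],\qquad \Jn=\frac{\sigma^2}{N}\tr X .
\end{equation}
\end{lemma}

\begin{proof}
By Jensen's inequality and $\|P\|_2\le1$,
\begin{align*}
\|\Kop(Y)\|_F^2&\le\E\big[\|Y\Omega P\|_F^2\big]\\
&=\tr(Y\Omega M\Omega Y^T)\le\mu_2\|Y\|_F^2 ,
\end{align*}
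which proves the contraction property and defines $X$.

From \eqref{eq:dyn} we get $\delta(t+1)=P(t)\delta(t)+\Omega n(t)$. Given the
matrices, $P(t)\delta(t)$ is an affine function of $n(0),\dots,n(t-1)$, so it
is uncorrelated with $n(t)$. Also, $P(t)$ is independent of $\delta(t)$. Thus
$\Sigma(t)=\E[\delta(t)\delta^T(t)]=\Sigma(t)\Omega$ obeys
\[
\Sigma(t+1)=\Kop(\Sigma(t))+\sigma^2\Omega ,
\]
and by contraction $\Sigma(t)\to\sigma^2X$. Taking traces gives $\Jn$. Since
$X$ does not depend on $\sigma$, the case $\sigma=1$ shows that it inherits the
stated properties from $\Sigma(t)$. In particular $X\Omega=X$, so
$\Kop(X)=\E[PXP]$.
\end{proof}

The closed form is the same equation written in coordinates.

\begin{theorem}[Closed form; Theorem 1 of \cite{vfp}]\label{thm:closed}
Let Assumption~\ref{as} hold and let $K=\E[P\Omega\otimes P]$. Then $I_{N^2}-K$
is invertible and
\begin{equation}\label{eq:closed}
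\Jn=\frac{\sigma^2}{N}
\Big(\vect^T(I_N)(I_{N^2}-K)^{-1}\vect(I_N)-1\Big).
\end{equation}
\end{theorem}

\begin{proof}
The rule $\vect(AYB)=(B^T\otimes A)\vect(Y)$ shows that $K$ is the matrix of
the contraction $\Kop$, so $I_{N^2}-K$ is invertible. Since $\Kop(H)=0$,
\[
(X+H)-\Kop(X+H)=\Omega+H=I_N .
\]
Therefore $(I_{N^2}-K)^{-1}\vect(I_N)=\vect(X+H)$. The inner product of this
vector with $\vect(I_N)$ is $\tr X+1$, and \eqref{eq:lyap} gives the claim.
\end{proof}

\subsection{Spectral bounds}

Because $X\one=0$, the trace of $X$ can be computed in any orthonormal basis of
$\one^\perp$. We use an eigenbasis of $\bar P$ for the lower bound and an
eigenbasis of $M$ for the upper bound.

\begin{theorem}[Bounds; Theorem 2 of \cite{vfp}]\label{thm:bounds}
Under Assumption~\ref{as},
\begin{equation}\label{eq:bounds}
\frac{\sigma^2}{N}\sum_{i=2}^N\frac1{1-\lambda_i^2}
\le\Jn\le
\frac{\sigma^2}{N}\sum_{i=2}^N\frac1{1-\mu_i}.
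\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $u_2,\dots,u_N$ be an orthonormal basis of $\one^\perp$
with $\bar Pu_i=\lambda_iu_i$, and let $\Delta=P-\bar P$. Since $\E[\Delta]=0$,
equation \eqref{eq:lyap} reads $X-\bar PX\bar P=\Omega+\E[\Delta X\Delta]$.
As $X$ is positive semidefinite,
\begin{equation}\label{eq:low}
(1-\lambda_i^2)\,u_i^TXu_i=1+\E\big[(\Delta u_i)^TX(\Delta u_i)\big]\ge1 .
\end{equation}
Hence $\lambda_i^2<1$ and $u_i^TXu_i\ge1/(1-\lambda_i^2)$. Summing over $i$
gives the bound.

\emph{Upper bound.} Let $v_2,\dots,v_N$ be an orthonormal basis of $\one^\perp$
with $Mv_i=\mu_iv_i$. Since $P$ and $X$ are symmetric,
\begin{equation}\label{eq:sq1}
\tr(XP^2X)-\tr(XPXP)=\tfrac12\|PX-XP\|_F^2\ge0 .
\end{equation}
We multiply the first equation in \eqref{eq:lyap} by $X$, take the trace, and
apply \eqref{eq:sq1}:
\begin{align*}
\tr X&=\tr(X^2)-\E[\tr(XPXP)]\\
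&\ge\tr\big(X(I_N-M)X\big)=\sum_{i=2}^N(1-\mu_i)\|Xv_i\|^2 .
\end{align*}
Expanding the square
\begin{equation}\label{eq:sq2}
(1-\mu_i)\Big\|Xv_i-\frac{v_i}{1-\mu_i}\Big\|^2\ge0
\end{equation}
shows that the $i$-th summand is at least $2v_i^TXv_i-1/(1-\mu_i)$.
Consequently,
\[
\tr X\ge2\tr X-\sum_{i=2}^N\frac1{1-\mu_i},
\]
which rearranges to the upper bound.
\end{proof}

\section{Cases of equality and examples}

The proofs of the two theorems are now complete. Because they discard only
explicit squares, they also tell us when the bounds are exact.

\begin{prop}[Equality]\label{prop:eq}
Let Assumption~\ref{as} hold with $\sigma^2>0$. The lower bound in
\eqref{eq:bounds} is attained if and only if $P=\bar P$ almost surely. The
upper bound is attained if and only if $PM=MP$ almost surely.
\end{prop}

\begin{proof}
The lower bound is attained exactly when the expectation in \eqref{eq:low}
vanishes for every $i$. By \eqref{eq:lyap}, $X$ is positive definite on
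$\one^\perp$, and this subspace contains $\Delta u_i$. So the condition is that
$\Delta u_i=0$ almost surely for every $i$. As $\Delta\one=0$, this means
$\Delta=0$ almost surely.

For the upper bound, set
\[
Z=\sum_{i=2}^N\frac{v_iv_i^T}{1-\mu_i}=(I_N-M+H)^{-1}-H .
\]
Since $P$ commutes with $H$, it commutes with $Z$ if and only if it commutes
with $M$. If the bound is attained, then the squares \eqref{eq:sq2} vanish,
which gives $X=Z$, and the square \eqref{eq:sq1} vanishes almost surely. Thus
$PZ=ZP$ almost surely. Conversely, if $PZ=ZP$ almost surely, then
$\Kop(Z)=MZ=Z-\Omega$. By uniqueness $X=Z$, and the bound is attained.
\end{proof}

\paragraph{Randomly induced Laplacians on the complete graph}
In this model from \cite{vfp}, each node is active independently with
probability $p\in(0,1]$. The update is $P=I_N-\epsilon L$, where $L$ is the
Laplacian of the clique on the active nodes and $0<\epsilon<1/(N-1)$. The
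computations in \cite[Section IV]{vfp} indicate that the upper bound is exact
in this case, and Proposition~\ref{prop:eq} proves it. The law of $P$ is
invariant under relabeling of the nodes, so $M$ has constant diagonal entries
and constant off-diagonal entries. Hence $M=H+\mu_2\Omega$, which commutes with
every realization of $P$.

\paragraph{Pairwise gossip}
Choose an edge $\{i,j\}$ uniformly from a connected graph with $N\ge3$ nodes,
and let $P=I_N-\frac12(e_i-e_j)(e_i-e_j)^T$, where $e_i$ is the $i$-th
coordinate vector. These matrices satisfy Assumption~\ref{as}. Every
realization fixes a nonzero vector of $\one^\perp$, so
$\|P\Omega\|_2=\|P\|_2=1$. Thus the estimate
$\E[\|P\Omega\|_2^2\|P\|_2^2]<1$, used in \cite{vfp} to sum the powers of $K$,
does not follow from the hypotheses. The statement of the theorem is
unaffected, since Lemma~\ref{lem} gives $\|K\|_2\le\sqrt{\mu_2}<1$ in all
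cases.

\begin{remark}[Independence of the noise]\label{rem:indep}
Theorems \ref{thm:closed} and \ref{thm:bounds} can fail if the noise depends on
the matrices. Let $N=2$ and $x(0)=0$, let all $s(t)$ and $r(t)$ be independent
uniform signs, and put $m(t)=s(0)\cdots s(t)$. With $w=(1,-1)^T/\sqrt2$, take
\[
P(t)=H+\tfrac12s(t)\Omega,\qquad n(t)=m(t)w+r(t)\one/\sqrt2 .
\]
All parts of Assumption~\ref{as} except the last hold, with $\sigma^2=1$. By
induction $\delta(t+1)=(2-2^{-t})m(t)w$, so $\Jn=2$. However, the right-hand
sides of \eqref{eq:closed} and \eqref{eq:bounds} both equal $2/3$.
\end{remark}

\section{Conclusions}

Under Assumption~\ref{as}, the closed form and the two spectral bounds of
\cite{vfp} all follow in a few lines from the steady-state equation
\eqref{eq:lyap}. The upper bound needs only the two squares \eqref{eq:sq1} and
\eqref{eq:sq2}. With nonzero noise, it is exact precisely when the updates
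commute almost surely with their mean square.

The argument concerns the steady state only, and it does not reprove the
finite-time inequality \eqref{eq:dfz}. It would be interesting to know whether
it extends to update matrices that are correlated in time.

\begin{thebibliography}{10}

\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,''
\emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp. 2508--2530, 2006.

\bibitem{fagnani}
F.~Fagnani and S.~Zampieri, ``Randomized consensus algorithms over large scale
networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, no.~4, pp. 634--649,
2008.

\bibitem{tahbaz}
A.~Tahbaz-Salehi and A.~Jadbabaie, ``Consensus over ergodic stationary graph
processes,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~1, pp. 225--230,
2010.

\bibitem{xiao}
L.~Xiao, S.~Boyd, and S.-J. Kim, ``Distributed average consensus with
least-mean-square deviation,'' \emph{J. Parallel Distrib. Comput.}, vol.~67,
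no.~1, pp. 33--46, 2007.

\bibitem{jadbabaie}
A.~Jadbabaie and A.~Olshevsky, ``Scaling laws for consensus protocols subject
to noise,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~4, pp. 1389--1402,
2019.

\bibitem{patterson}
S.~Patterson, B.~Bamieh, and A.~El~Abbadi, ``Convergence rates of distributed
average consensus with stochastic link failures,'' \emph{IEEE Trans. Autom.
Control}, vol.~55, no.~4, pp. 880--892, 2010.

\bibitem{cen}
S.~H. Cen, V.~Srivastava, and N.~E. Leonard, ``Robustness and centrality in
Markov-switching networks,'' arXiv:2606.25888, 2026.

\bibitem{vfp}
R.~Vizuete, P.~Frasca, and E.~Panteley, ``On the influence of noise in
randomized consensus algorithms,'' arXiv:2006.05753, 2020.

\bibitem{delfavero}
S.~Del~Favero and S.~Zampieri, ``A majorization inequality and its application
to distributed Kalman filtering,'' \emph{Automatica}, vol.~47, no.~11, pp.
2438--2443, 2011.

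\bibitem{tropp}
J.~A. Tropp, ``Second-order matrix concentration inequalities,''
arXiv:1504.05919, 2015.

\end{thebibliography}

\end{document}
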